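# Exactly Representative Communities for Fair Facility Location with Many Properties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to choose $k$ representatives among $n$ agents in a metric space, where $k$ divides $n$, each agent holds at most $m$ of $t$ property values, and seats are owed in proportion to population. We show that there is a committee within three times the radius of every agent's $(1+\varepsilon)n/k$-neighborhood that also mirrors a family of disjoint local communities *exactly*. In each community, the representatives have the same composition as the residents, and there are exactly $n/k$ residents per seat. In every ball, at most $\Delta n/k$ agents lack such a community at the scale of that ball. Here $\Delta$ is polynomial in $t/\varepsilon$ and independent of $n$, $k$ and the metric. For fixed $\varepsilon$, and $n/k$ at least a polynomial in $t$, the optimal worst-case $\Delta$ is $\Theta(t\log 2m)$. These are existence results. When mirroring is relaxed to local quotas with an additive error, we give a polynomial algorithm with $\varepsilon=0$.

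## KEYWORDS

Facility Location; Individual Fairness; Descriptive Representation; Sortition

## 1 INTRODUCTION

A set of representatives (*reps*) can be judged by where its members live and by who they are. Sternbach and Cohen [18] proposed three requirements: every agent has a rep nearby, the reps meet demographic quotas, and reps resemble the communities they serve. They treated a single property, and proved that arbitrary quotas can force an unbounded loss in the first requirement. They also showed how to maximize resemblance for given communities, with no guarantee on how much is attainable. Multiple properties and load balance were left open.

We ask whether all of these goals are compatible when the quotas are proportional to the population.

*Example 1.1.* A country forms a citizens' assembly and records twenty yes/no properties of each resident. National quotas do not prevent all the low-income members from coming from the north, although many low-income residents live in the south. Quotas for fixed regions ignore neighborhoods that straddle a border. One could instead choose reps separately for each combination of properties. But there are over a million combinations, and even a large city may have too few residents of any one combination to earn a seat.

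We would like to cut the population into small local communities, each sending a delegation with exactly its own composition. How large must a neighborhood be before this is possible? ◻

We show that the answer is polynomial in the number of property values, although the number of combinations can be exponential. For large constituencies we determine it up to a constant factor. In fact, the whole population can be split into $n/k$ committees that all have our guarantees. Drawing one of them at random therefore gives everyone the same chance to serve.

Distance-based fairness was introduced in [12], and is closely tied to proportional clustering [7, 13]. Ebadian and Micha [9] combine metric proportionality with equal selection probabilities, without quotas on separate properties. Quotas for several properties are studied in [11, 15], but they constrain only the committee as a whole. Group-fair clustering [6, 8] asks that clusters have prescribed compositions, and [8] adds global quotas on the centers. In our setting a community may have any composition, and its reps must match it. We know of no earlier guarantee of exact local resemblance that improves on treating each combination of values separately.

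Our proofs borrow several ideas. The cells in Section 3.1 come from Greedy Capture [7, 9]. Finding equal sums through sunflowers is due to Erdős and Sárközy [10]. Our lower bound adapts Lindström's coin-weighing construction [16]. Other sources are credited where they are used.

## 2 CONTRIBUTIONS

Let $P$ be a set of $n$ agents located in a metric space with distance $d$. Agents may share a location. Throughout, $q=n/k\ge 2$ is an integer. For $x\in P$, let $B(x,r)$ be the set of agents within distance $r$ of $x$. The *radius* of $T\subseteq P$ is the least $r$ such that $T\subseteq B(x,r)$ for some $x\in P$. For $\lambda\ge1$, let $NR^\lambda(x)$ be the least $r$ with $|B(x,r)|\ge\lambda q$, or $\infty$ if there is none. Thus $NR^1$ is the neighborhood radius of [12, 18].

There are $t$ values, and each agent holds at most $m$ of them, where $1\le m\le t$. The vector $v(x)\in\{0,1\}^t$ records the values of $x$. We write $v(T)=\sum_{x\in T}v(x)$, and $T_c$ for the agents of $T$ holding value $c$. A committee $S$ *mirrors* a set $T$ if
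$$|T|=q\,|S\cap T|\qquad\text{and}\qquad v(T)=q\,v(S\cap T).$$
The first equality is perfect load balance. The second says that each value is exactly as frequent among the reps from $T$ as it is in $T$.

A *$(\lambda,\Delta)$-plan* consists of two partitions of $P$. The first is into committees $S^1,\dots,S^q$ of size $k$. The second is into *communities* and one, possibly empty, *remainder*. For every committee $S=S^i$, every $x\in P$ and every $r\ge0$, we require:

- **(a) Distance fairness.** $|S\cap B(x,3r)|\ge\lfloor |B(x,r)|/(\lambda q)\rfloor$. In particular, $d(x,S)\le3NR^\lambda(x)$.
- **(b) Resemblance.** Every community has at most $\Delta q$ agents and is mirrored by $S$.
- **(c) Locality.** All but at most $\Delta q$ agents of $B(x,r)$ lie in communities of radius at most $3r$.

An agent's community need not be that of its closest rep. By (c), the remainder has at most $\Delta q$ agents, so every $|S_c|$ is within $\Delta$ of its quota $|P_c|/q$. Equity also holds locally. A community of radius at most $3r$ that meets $B(x,r)$ lies in $B(x,7r)$, so for all $c$, $x$ and $r$,
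$$|S_c\cap B(x,7r)|\ \ge\ |P_c\cap B(x,r)|/q-\Delta. \tag{1}$$

Our main result is that plans with small $\Delta$ always exist.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $0<\varepsilon\le1$, every instance has:*

1. *a $(1+\varepsilon,\ (2t/\varepsilon)^{C})$-plan;*
2. *a $(1+\varepsilon,\ O(\varepsilon^{-1}t\log(2m/\varepsilon)))$-plan, if $q\ge(2t/\varepsilon)^C$;*
3. *an $(O(\log 2t),\ O(t\log 2m\,\log 2t))$-plan;*
4. *a $(1,\ O(q^2t\log^2(qt)))$-plan;*
5. *a $(1,t)$-plan, if each agent holds exactly one value. In this plan, each community has one rep per committee and a single value, and each $|S_c|$ is $|P_c|/q$ rounded up or down.*

Item 5 concerns the setting of [18], and gives the rep of every community the largest possible representativeness index, namely 1. The next theorem shows that Item 2 is tight for fixed $\varepsilon$, and that the bound on $\Delta$ in Item 3 is tight up to a factor $O(\log 2t)$ for every $q$.

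**Theorem 2.2.**

1. *For all $q\ge2$, all $m\le t$ and all sufficiently large $k$, some instance requires $\Delta=\Omega(t\log 2m)$. This holds even for a single committee, without (a), and with any constant in place of 3 in (c).*
2. *Let $\lambda\ge1$, $k\ge2\lambda+3$ and $q>4^k$. In some instance, every partition into $q$ committees of size $k$ has a committee $S$ with $d(x,S)=3NR^\lambda(x)>0$ for some agent $x$.*

One should not expect to compute plans in time polynomial in both $n$ and $t$. Take $q=2$ and $k>\Delta$, and let $v(x)$ list the binary digits of column $x$ of a random matrix $A$ over $\mathbb Z_M$. Any community splits into two sets with equal sums. This gives a nonzero $z\in\{0,\pm1\}^n$ with $Az=0$, which solves the Short Integer Solution problem [1].

If we ask only for local equity as in (1), this obstacle disappears. We can then also use the original neighborhoods, with an error independent of $q$.

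**Theorem 2.3.** *Fix an integer $K\ge1$, and let $\alpha=25\cdot100^{K+1}$. A randomized polynomial algorithm returns a committee $S$ of size $k$ that contains each agent with probability $k/n$. Every outcome satisfies (a) with $\lambda=1$, has each $|S_c|$ within $t$ of $|P_c|/q$, and satisfies, for all $c$, $x$ and $r$,*
$$|S_c\cap B(x,\alpha r)|\ \ge\ |P_c\cap B(x,r)|/q-1-2K^2t^{1+2/K}.$$

## 3 PROOFS

### 3.1 From equal sums to plans

Given an integer $h$, form disjoint *cells* as follows. While at least $h$ agents are unused, choose a set of $h$ unused agents of minimum radius and make it a cell. Then
$$\text{fewer than $h$ agents of $B(x,r)$ lie outside the cells of radius at most $r$.} \tag{2}$$
Otherwise, $h$ of these agents would still be available when the procedure first chose a radius above $r$, or stopped.

By (2), a ball $B(x,r)$ with at least $\ell h$ agents meets at least $\ell$ cells of radius at most $r$. These cells lie in $B(x,3r)$. Hence **a committee that meets every cell satisfies (a) with $\lambda=h/q$.**

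A *transversal* of a family of disjoint sets consists of one element from each. Call a pair $(h,s)$ with $h\ge q$ *sufficient* if the following holds. For any disjoint sets $Q_1,\dots,Q_s$ of $h$ agents each, there are a nonempty $I\subseteq[s]$ and disjoint transversals $U_1,\dots,U_q$ of $(Q_j)_{j\in I}$ with $v(U_1)=\dots=v(U_q)$.

**Lemma 3.1.** *If $(h,s)$ is sufficient, there is an $(h/q,\ 2sh/q)$-plan.*

*Proof.* Form cells of size $h$. Initially every cell is *locked*, and the agents outside the cells are *free*. Let $r$ run through the distances between agents in increasing order, starting at 0. For each $r$, apply the following rules until neither applies.

- If some $B(x,r)$ meets $s$ locked cells of radius at most $r$, apply sufficiency to these cells. Make $U_1\cup\dots\cup U_q$ a community. Unlock the cells indexed by $I$, and declare their other agents free.
- If some $B(x,r)$ contains $sh$ free agents, split these into $s$ sets of size $h$ and apply sufficiency. Make $U_1\cup\dots\cup U_q$ a community. Its agents cease to be free.

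In both cases, add $U_i$ to $S^i$ for each $i$. The new community has at most $sq$ agents, lies in $B(x,3r)$, and is mirrored by every committee. Note that a locked cell has lost no agents, while an unlocked cell meets every committee.

When the round for $r$ ends, consider the agents of $B(x,r)$ that are in no community. Fewer than $h$ lie outside the cells of radius at most $r$. At most $(s-1)h$ lie in locked cells of radius at most $r$. The others are free, and number fewer than $sh$. The total is below $2sh$, which proves (c). For an $r$ that is not a distance, use the largest distance below it.

The agents left at the end form the remainder. Their number is divisible by $q$. List them so that each locked cell is consecutive, and deal them cyclically to $S^1,\dots,S^q$. All committees now have size $k$. Since $h\ge q$, each committee meets every cell, and (a) follows. ◻

### 3.2 Finding equal sums

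Let $s=ut$ for a positive integer $u$. The sum of $s$ vectors $v(x)$ is a nonnegative integer vector whose entries add up to at most $ms$. So the number of possible sums is at most
$$\binom{t+ms}{t}\le\big(e(1+mu)\big)^t. \tag{3}$$

We use the sunflower bound of [5], which refines [2]. There is a constant $C_0$ such that, for $q,s\ge2$, any family of at least $(C_0q\log s)^s$ distinct $s$-element sets has $q$ members whose pairwise intersections all equal one set, called the *kernel*.

**Lemma 3.2.** *There is a sufficient pair with $s=O(t\log 2m)$ and $h=O(q\log 2t)$.*

*Proof.* Choose $u=O(\log 2m)$ with $u\ge2$ and $2^u\ge e(1+mu)$. Let $s=ut$ and $h=2q\lceil C_0\log s\rceil$. By (3), at least $(h/2)^s$ transversals of $Q_1,\dots,Q_s$ have the same sum. Some $q$ of them form a sunflower. Delete the kernel from each, and let $I$ index the sets $Q_j$ that the kernel misses. The transversals are distinct, so $I\ne\emptyset$. ◻

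The cells of Lemma 3.2 are too large by a logarithmic factor. The next two lemmas remove this factor, for small and for large $q$ respectively.

**Lemma 3.3.** *There is a sufficient pair with $h=q$ and $s=O(q^2t\log^2(qt))$.*

*Proof.* Write $Q_j=\{x_{j,1},\dots,x_{j,q}\}$. Treat $Q_j$ as a single item with vector $(v(x_{j,1}),\dots,v(x_{j,q}))\in\{0,1\}^{qt}$. Let $(h',s')$ be the pair that Lemma 3.2 gives for such vectors, and put $s=h's'$.

Splitting the items into $s'$ groups of size $h'$, we obtain disjoint nonempty sets $I_1,\dots,I_q\subseteq[s]$ whose items have a common sum $(y_1,\dots,y_q)$, where $y_i\in\mathbb Z^t$. With second indices taken modulo $q$, define
$$U_i=\{x_{j,\,i+g}\ :\ g\in[q],\ j\in I_g\}.$$
These are disjoint transversals for $I=\bigcup_g I_g$. Moreover, $v(U_i)=\sum_g y_{i+g}$ does not depend on $i$. ◻

**Lemma 3.4.** *For $0<\varepsilon\le1$, there is $s=O(\varepsilon^{-1}t\log(2m/\varepsilon))$ such that $(\lfloor(1+\varepsilon)q\rfloor,\ s)$ is sufficient whenever $q\ge360(16s/\varepsilon)^4$.*

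For $q\to\infty$, this follows from (3) and the sunflower theorem of Kostochka, Rödl and Talysheva [14]. We need a polynomial threshold for $q$, so we argue directly, using Rödl's nibble [17] with the standard device of equalizing coin flips.

*Proof.* Let $h=\lfloor(1+\varepsilon)q\rfloor$, $R=(1+\varepsilon/2)q$ and $\eta=\varepsilon/16$. Choose $u=O(\varepsilon^{-1}\log(2m/\varepsilon))$ with $(1+\varepsilon/6)^u\ge e(1+mu)$, and let $s=ut$. As $q\ge4/\varepsilon$, we have $h/R\ge1+\varepsilon/6$. By (3), some family $\mathcal F$ of at least $R^s$ transversals has a common sum.

Let $J$ be maximal among the sets with $|J|<s$ that lie in at least $R^{s-|J|}$ members of $\mathcal F$. The empty set qualifies, so $J$ exists. Call the sets $F\setminus J$ with $J\subseteq F\in\mathcal F$ *edges*. The edges have a common sum, and are transversals of the same $\ell=s-|J|\ge1$ sets $Q_j$. Let $\mu$ be the uniform distribution on edges. For every set $T$,
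$$\mu\{F:T\subseteq F\}\le R^{-|T|}. \tag{4}$$
For $0<|T|<\ell$ this follows from the maximality of $J$. For $|T|=\ell$ it holds because there are at least $R^\ell$ edges. It remains to find $q$ disjoint edges.

*The process.* Start with $W_0=\bigcup_jQ_j$, and perform one step for each integer $0\le i\le(1-\eta)R$. In step $i$, write $W=W_i$, $p=p_i=1-i/R$ and $\delta=1/(pR)\le1/(\eta R)$. For $|T|\le2$, including $T=\emptyset$, put
$$Y_T=\delta^{-|T|}\,p^{-\ell}\,\mu\{F:T\subseteq F\subseteq W\}.$$
An edge $E\subseteq W$ is *good* if $Y_T\le1+\eta$ for all $T\subseteq E$ with $|T|\le2$.

Select at most one edge, taking each good $E$ with probability $\mu(E)p^{-\ell}/(1+\eta)$. The condition on $Y_\emptyset$ makes these probabilities sum to at most 1. The other conditions imply that, given $W$, an agent $x$ is in the selected edge with probability $a_x\le\delta$, and a pair of agents is in it with probability at most $\delta^2$.

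To obtain $W_{i+1}$, delete the selected edge, and keep every other $x\in W$ independently with probability $(1-\delta)/(1-a_x)$. The selected edges are disjoint, and $p_{i+1}=(1-\delta)p_i$.

*Small sets survive almost independently.* Let $T\subseteq W$ have at most $3s$ agents, and let $a=\sum_{x\in T}a_x\le1/2$. Given $W$, the set $T$ survives the step with probability
$$(1-\delta)^{|T|}\cdot\frac{\Pr[\text{no agent of $T$ is selected}\mid W]}{\prod_{x\in T}(1-a_x)}.$$
By the Bonferroni inequalities, the numerator and the denominator both lie in $[1-a,\ 1-a+\binom{3s}{2}\delta^2]$. So the fraction is within $9s^2\delta^2$ of 1. Over the steps before step $i$, the values $\delta^2$ sum to $\sum_{j<i}(R-j)^{-2}\le1/(\eta R)$. Hence, in every step and for every $T\subseteq W_0$ with $|T|\le3s$,
$$(1-\xi)p^{|T|}\le\Pr[T\subseteq W]\le(1+\xi)p^{|T|},\qquad \xi:=\frac{18s^2}{\eta R}\le\frac{\eta^3}{20s^2}. \tag{5}$$

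*Most steps select an edge.* Fix a step, an edge $E$, and $T\subseteq E$ with $|T|\le2$. Let $y=R^{|T|}\mu\{F:T\subseteq F\}\le1$. If $U$ is disjoint from $T$ and $|U|\le2s$, then
$$y\ \le\ R^{|T|}\sum_{F\supseteq T}\mu(F)\,p^{-|F\cap U|}\ \le\ y+(1+\delta)^{2s}-1\ \le\ y+\xi. \tag{6}$$
For the middle inequality, expand $p^{-|F\cap U|}=\sum_{U'\subseteq F\cap U}(1/p-1)^{|U'|}$. By (4), each nonempty $U'\subseteq U$ contributes at most $\delta^{|U'|}$.

For a random variable $Z$, write $\langle Z\rangle=p^{-\ell}\,\mathbb E[Z\cdot\mathbf 1_{E\subseteq W}]$. Applying (5) to $E$ and to the sets $E\cup F$ gives $|\langle1\rangle-1|\le\xi$ and $\langle Y_T\rangle\ge(1-\xi)y$. Applying (5) to the sets $E\cup F\cup F'$, and then (6) twice, gives
$$\langle Y_T^2\rangle\le(1+\xi)R^{2|T|}\sum_{F,F'\supseteq T}\mu(F)\mu(F')\,p^{-|F\cap(E\setminus T)|-|F'\cap((E\cup F)\setminus T)|}\le(1+\xi)(y+\xi)^2.$$
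Together these yield $\langle(Y_T-y)^2\rangle\le10\xi$, and so $\langle\mathbf 1_{Y_T>1+\eta}\rangle\le10\xi/\eta^2$. There are at most $2s^2$ choices of $T$. Therefore
$$p^{-\ell}\Pr[E\text{ is good}]\ \ge\ 1-\xi-20s^2\xi/\eta^2\ \ge\ 1-2\eta.$$

Summing over $E$, each step selects an edge with probability at least $(1-2\eta)/(1+\eta)\ge1-3\eta$. There are more than $(1-\eta)R$ steps. The expected number of selected edges is thus at least $(1-4\eta)R\ge q$, and some outcome has $q$ disjoint edges. ◻

*Proof of Theorem 2.1.* Items 2, 3 and 4 follow from Lemma 3.1, combined with Lemmas 3.4, 3.2 and 3.3 respectively. For Item 1, use Lemma 3.4 if its condition on $q$ holds. Otherwise $q\le(2t/\varepsilon)^{O(1)}$, and Item 4 suffices.

For Item 5, form $k$ cells of size $q$. Separately, run the same procedure with $h=q$ inside each $P_c$, and call the resulting sets communities. Each value leaves a set of fewer than $q$ agents, and these sets form the remainder. Applying (2) to each value gives (c) with $\Delta=t$.

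Now build a bipartite multigraph with the cells on one side, and the communities and leftover sets on the other. Each agent is an edge joining the two sets that contain it. The maximum degree is $q$, so by König's theorem the edges can be properly colored with $q$ colors. Each color class meets every cell and every community exactly once, and every leftover set at most once. The color classes are the required committees. ◻

### 3.3 Lower bounds

*Proof of Theorem 2.2, Item 1.* Call a family of vectors $(v_i)$ *rigid* if the only solution of $\sum_iz_iv_i=0$ with all $z_i\in[-\frac12,0]\cup[\frac12,\infty)$ is $z=0$.

Given a rigid family of $N$ vectors, create a set $W_i$ of $\lfloor q/2\rfloor$ agents with vector $v_i$ for each $i$, and let $W=\bigcup_iW_i$. Suppose that some $S$ mirrors a nonempty $T\subseteq W$. Then the numbers
$$z_i=|S\cap T\cap W_i|-|T\cap W_i|/q$$
lie in the above range and satisfy $\sum_iz_iv_i=0$. Some $z_i$ is positive, since $S\cap T\ne\emptyset$. This contradicts rigidity.

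Place $W$ at one point and all other agents at another. No agent of $W$ lies in a mirrored set of radius 0, so (c) with $r=0$ gives $\Delta\ge|W|/q\ge N/3$.

It remains to find a rigid family of $\Omega(t\log 2m)$ vectors in $\{0,1\}^t$, each with at most $m$ ones. For $m<4$, take the unit vectors. Otherwise let $\ell=\lfloor\log_2m\rfloor-1$, and use $2^{\ell+1}\le m$ coordinates $(b,j)$, where $b\subseteq[\ell]$ and $j\in\{1,2\}$.

Consider a nonempty $a\subseteq[\ell]$ and an integer $i\ge0$ with $9^i\le2^{|a|-1}$. For $j=1,2$, choose a family $\mathcal G_{a,i,j}$ of $3^{ij}$ subsets of $a$, all of even size. Define $v_{a,i}(b,j)=1$ if $b\cap a\in\mathcal G_{a,i,j}$, and $v_{a,i}(b,j)=0$ otherwise. This gives at least $\sum_a|a|/4=\ell2^\ell/8$ vectors.

Let $\varphi_{a,j}(v)=\sum_{b\subseteq a}(-1)^{|b|}v(b,j)$. Then $\varphi_{a,j}(v_{a,i})=3^{ij}$. If $a\not\subseteq a'$, then $\varphi_{a,j}(v_{a',i})=0$, because toggling an element of $a\setminus a'$ cancels the terms in pairs.

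Suppose that $z\ne0$ violates rigidity. Choose an inclusion-maximal $a$ for which some $z_i:=z_{a,i}$ is nonzero. Applying $\varphi_{a,1}$ and $\varphi_{a,2}$ gives
$$\sum_iz_i3^i=\sum_iz_i9^i=0.$$
Let $p$ be the largest index with $z_p>0$, and let $Y=\sum_{z_i>0}z_i3^i\ge3^p/2$. The negative terms of the first sum with $i<p$ have total magnitude below $3^p/4\le Y/2$. By the second equation, those with $i>p$ have total magnitude at most
$$3^{-p-1}\sum_{z_i<0}|z_i|9^i=3^{-p-1}\sum_{z_i>0}z_i9^i\le Y/3.$$
So the first sum is positive, a contradiction.

Finally, take $\lfloor t/2^{\ell+1}\rfloor$ copies of this family on disjoint coordinates. Their union is rigid and has at least $t\ell/32$ vectors. ◻

*Proof of Theorem 2.2, Item 2.* Take $2k$ sites at mutual distance 2. For each set $A$ of $k$ sites, create a special agent $x_A$. It is at distance 1 from the sites in $A$, 3 from the other sites, and 2 from the other special agents. These distances form a metric, and there are fewer than $q$ special agents.

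Spread the remaining agents over the sites as evenly as possible. Any $k$ sites hold at least $(k-1)q/2-k\ge\lambda q$ agents, so $NR^\lambda(x_A)=1$. One of the $q$ committees contains no special agent. It misses some set $A$ of $k$ sites, and is at distance 3 from $x_A$. ◻

### 3.4 The polynomial algorithm

We order the cells so that every ball can be served by a few intervals of the order, and then round along the order. The first step uses ball growing in the spirit of sparse partitions [3]. Its loss depends only on $t$, because only the heaviest balls of each value need protection.

**Lemma 3.5.** *Let $(X,D)$ be a finite pseudometric space with nonnegative additive weights $w_1,\dots,w_t$, and let $L=10^{K+1}$. One can order $X$ in polynomial time so that the following holds. For every $A\subseteq X$, $y\in A$ and $c\in[t]$, there are at most $K^2t^{2/K}$ disjoint intervals that lie within distance $4L^2\operatorname{diam}(A)$ of $y$ and have total $w_c$-weight at least $w_c(A)$.*

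*Proof.* We may assume that some distance is positive. Let $\delta_0$ be the least positive distance, and let $\delta_i=L^i\delta_0$. We build successively coarser partitions of $X$, where the parts at level $i$ have diameter at most $\delta_i$. Level 0 groups the points at distance 0. We stop one level after $\delta_i$ reaches $\operatorname{diam}(X)$, and order $X$ so that all parts are intervals.

Given level $i$, let $N(y)$ be the union of its parts that come within distance $\delta_i$ of $y$. So $N(y)$ lies within $2\delta_i$ of $y$. Put $R_a=10^{a+1}\delta_i$ for $0\le a\le K$, and note that $R_K=\delta_{i+1}$.

For each $c$, scan the points in decreasing order of $w_c(N(y))$. Add a point to $Z_c$ if it is farther than $2R_K$ from all points already in $Z_c$. Let $Z=\bigcup_cZ_c$. For $z\in Z$, let $f_a(z)$ be the number of points of $Z$ within $R_a$ of $z$. Then $1\le f_a(z)\le t$.

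Let $\beta=t^{1/K}$. Each $z\in Z$ can be given a *class* $(a,b)\in\{0,\dots,K-1\}^2$ such that
$$f_{a+1}(z)\le\beta f_a(z)\qquad\text{and}\qquad\beta^b\le f_a(z)\le\beta^{b+1}.$$
In each class $(a,b)$, choose a maximal set of *hubs* at mutual distances greater than $2R_a$. Such a hub may claim any part lying within $3R_a$ of it. Assign each claimable part to one hub that may claim it, and merge the parts assigned to the same hub. This gives level $i+1$, whose diameters are at most $6R_{K-1}\le\delta_{i+1}$.

Fix $z\in Z$. If its class is $(a,b)$, it is within $2R_a$ of a hub of that class, so every part in $N(z)$ has been assigned. Now take any class $(a,b)$, and consider its hubs whose merged parts meet $N(z)$. They lie within $4R_a$ of $z$. Their $R_a$-balls are disjoint, and each holds at least $\beta^b$ points of $Z$. All these balls lie in the $R_{a+1}$-ball of any one of these hubs, which holds at most $\beta^{b+2}$ points of $Z$. So there are at most $\beta^2$ such hubs, and $N(z)$ meets at most $K^2\beta^2$ parts of level $i+1$.

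Now let $A$, $y$ and $c$ be given. If $\operatorname{diam}(A)=0$, use the level-0 part that contains $A$. Otherwise take the least $i$ with $\delta_i\ge\operatorname{diam}(A)$. Then $A\subseteq N(y)$, and some $z\in Z_c$ within $2\delta_{i+1}$ of $y$ has $w_c(N(z))\ge w_c(N(y))\ge w_c(A)$. Use the parts of level $i+1$ that meet $N(z)$. They lie within $4\delta_{i+1}\le4L^2\operatorname{diam}(A)$ of $y$. ◻

*Proof of Theorem 2.3.* Form $k$ cells of size $q$. For distinct cells, let $D(Q,Q')$ be the largest distance between an agent of $Q$ and an agent of $Q'$, and let $D(Q,Q)=0$. This is a pseudometric. Order the cells by Lemma 3.5, with weights $w_c(Q)=|Q\cap P_c|/q$.

We choose one agent per cell by the floating-variable method of Bárány and Grinberg [4]. Add the cells in order, each with the uniform distribution on its agents. Call a cell *undecided* if its distribution is not a point mass.

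Whenever $t+1$ added cells are undecided, pick two agents from the support of each. The $t+1$ differences of their vectors are linearly dependent. So we can shift probability within these pairs, in either of two opposite directions, without changing the expected sum of $v$ over the added cells. Shift until some probability vanishes, choosing the direction at random so that the mean change is zero. There are at most $n$ shifts in total. At the end, sample from the distributions of the undecided cells.

Each agent is chosen with probability $1/q$. Every cell has a rep, so (a) holds with $\lambda=1$. After a prefix has been processed, its expected counts equal its weights, and at most $t$ of its cells can still change. So for each $c$, the number of reps with value $c$ in a prefix is within $t$ of its $w_c$-weight. This gives the bound on $|S_c|$, and an error of at most $2t$ on every interval.

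Finally, let $A$ be the set of cells of radius at most $r$ that meet $B(x,r)$. By (2), $w_c(A)\ge|P_c\cap B(x,r)|/q-1$, so we may assume $A\ne\emptyset$. Also, $\operatorname{diam}(A)\le6r$. The intervals given by Lemma 3.5 contain at least $w_c(A)-2t\cdot K^2t^{2/K}$ reps with value $c$. All of these lie within $(1+24L^2)r\le\alpha r$ of $x$. ◻

## 4 CONCLUSION

Under proportional quotas, distance fairness for slightly enlarged neighborhoods is compatible with exact resemblance and exact load balance. In any ball, the agents left out amount to a number of seats that is polynomial in $t/\varepsilon$. For fixed $\varepsilon$ and large constituencies, this number is $\Theta(t\log 2m)$ in the worst case. The guarantees are informative only when $k$ exceeds it, and we have not optimized the constants.

Two questions remain open. The first is whether a $(1,\mathrm{poly}(t))$-plan exists for every $q$. The second is whether $\Delta=O(t\log 2m)$ can be reached, with a constant independent of $q$, when $q$ is small.

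## REFERENCES

[1] M. Ajtai. 1996. Generating hard instances of lattice problems. In *STOC*.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

[3] B. Awerbuch and D. Peleg. 1990. Sparse partitions. In *FOCS*.

[4] I. Bárány and V. S. Grinberg. 1981. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications* 41.

[5] T. Bell, S. Chueluecha, and L. Warnke. 2021. Note on sunflowers. *Discrete Mathematics* 344.

[6] S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. 2019. Fair algorithms for clustering. In *NeurIPS*.

[7] X. Chen, B. Fain, L. Lyu, and K. Munagala. 2019. Proportionally fair clustering. In *ICML*.

[8] J. Dickerson, S. A. Esmaeili, J. Morgenstern, and C. J. Zhang. 2023. Doubly constrained fair clustering. arXiv:2305.19475.

[9] S. Ebadian and E. Micha. 2024. Boosting sortition via proportional representation. arXiv:2406.00913.

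[10] P. Erdős and A. Sárközy. 1992. Arithmetic progressions in subset sums. *Discrete Mathematics* 102.

[11] B. Flanigan, P. Gölz, A. Gupta, and A. D. Procaccia. 2020. Neutralizing self-selection bias in sampling for sortition. In *NeurIPS*.

[12] C. Jung, S. Kannan, and N. Lutz. 2020. Service in your neighborhood: Fairness in center location. In *FORC*.

[13] L. Kellerhals and J. Peters. 2023. Proportional fairness in clustering: A social choice perspective. arXiv:2310.18162.

[14] A. V. Kostochka, V. Rödl, and L. A. Talysheva. 1999. On systems of small sets with no large Δ-subsystems. *Combinatorics, Probability and Computing* 8.

[15] J. Lang and P. Skowron. 2015. Multi-attribute proportional representation. arXiv:1509.03389.

[16] B. Lindström. 1965. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8.

[17] V. Rödl. 1985. On a packing and covering problem. *European Journal of Combinatorics* 6.

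[18] H. Sternbach and S. Cohen. 2023. Fair facility location for socially equitable representation: Extended abstract. In *AAMAS*.
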